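# Biocontrol without Monitoring: A Tight Factor of Four for Established Invasions under Recurring Release Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Biocontrol releases a predator to reduce an invasive prey. Known guarantees for predator-prey networks bound the prey that is removed, which says little about the prey that remains. We minimize the remaining prey directly. Suppose that the prey already occupies an arbitrary directed network, and that the same quota of releases is available every year up to the horizon. In randomized polynomial time we compute a fixed plan whose expected prey population, summed over time, is within a factor $4+\epsilon$ of the best policy that observes the whole landscape every year. Improving on 4 is NP-hard, even with such monitoring. For a fixed number of recurring resource budgets, the factor is $4+\epsilon$ when individual releases are cheap, and 6.33 in general. Under arbitrary constraints, the worst-case value of monitoring an established invasion is a factor of exactly 2. If the prey is still advancing, the remaining prey is NP-hard to approximate within a polynomial factor. Under recurring budgets, however, a rule that watches only the prey approximates the total time to control within a factor 17.

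## Introduction

An invasive species and a predator released against it form two interacting cascades. Bjorck et al. (2017) modeled them on a network of habitat patches, motivated by the hemlock woolly adelgid. They asked how to spend yearly budgets so as to minimize the prey population. Their algorithm maximizes the **savings**, the number of infested patch-years that the releases prevent.

Savings and remaining prey have the same optimal solutions, but an approximation to one is not an approximation to the other. If the best plan prevents 99% of the infestation, a plan achieving a $1-1/e$ fraction of its savings may leave 37 times as much prey.

A second question concerns **monitoring**. Predators disperse at random, and a manager who surveys the landscape can direct releases to the places they have missed. Surveys are expensive, so it matters how much a plan fixed in advance can lose.

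We answer both questions for established invasions. Our contributions are:

1. **A tight approximation for the remaining prey.** Under a recurring quota, a fixed plan comes within $4+\epsilon$ of the best fully monitored policy, and $4-\epsilon$ is NP-hard (Theorem 1, Proposition 1). For any fixed number of recurring resource budgets, the factor is at most 6.33.
2. **The exact value of monitoring.** Under arbitrary constraints, some fixed plan is within a factor 2 of the best policy, and 2 is best possible (Theorem 5).
3. **An extension to advancing prey.** Here the remaining prey is inapproximable (Proposition 2). Under recurring budgets for a fixed number of resources, we obtain a factor 17 for the time to control, against all policies (Theorem 6).

The constant 4 is familiar from min-sum set cover (Feige, Lovász, and Tetali 2004), where coverage is deterministic and immediate. We show that it survives random dispersal over many years, even against a benchmark that reacts to that dispersal.

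## Problem Formulation

### The Predator-Prey Model

We use the model of Bjorck et al. (2017). The landscape is a directed graph on a set $V$ of $n$ nodes. Each node is unoccupied, in the prey state, or in the predator state. At time $t$, let $I_t$ be the set of occupied nodes and $A_t\subseteq I_t$ the set of predator nodes. We write $Q=A_0$ and assume that at least one node starts in the prey state.

- The prey spreads from every occupied node. Its **trajectory** $I_0\subseteq I_1\subseteq\cdots$ is therefore unaffected by the predator. We need only be able to sample it.
- In year $t$, each edge $(u,v)$ is open to the predator with probability $q_{uv}$, independently of everything else. Let $\Gamma_t(U)$ consist of $U$ and the heads of the open edges leaving $U$.

A release in year $t$ takes effect at time $t+1$, provided that prey is present. Releasing at the sites $X_t$ thus gives

$$A_{t+1}=(\Gamma_t(A_t)\cup X_t)\cap I_t .$$

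The invasion is **established** if $I_0=V$.

### Problem Definition

The horizon $T$ is given in unary. Put $I=I_T$, and set $I_t=I$ for $t>T$. The **damage** and the **time to control** are

$$D=\mathbb E\sum_{t=0}^{T-1}|I_t\setminus A_t|,\qquad C=\mathbb E\sum_{t=0}^{T-1}|I\setminus A_t| .$$

The damage is the remaining prey population summed over time. The time to control also counts the years before a node becomes infested. **For an established invasion, $C=D$.**

There are $k$ resources, where $k$ is a constant, and each permitted release site $u$ has a cost $c(u)\in[0,1]^k$. Let $\mathcal F$ be the family of sets of permitted sites whose total cost is at most 1 in each resource. Budgets are **recurring** if the constraint is $X_t\in\mathcal F$ for every $t<T$. A **quota** of $B$ releases a year is the case $k=1$, $c(u)=1/B$. Budgets are recurring unless stated otherwise.

A **plan** $X=(X_0,\dots,X_{T-1})$ is fixed in advance. A **policy** $\Pi$ chooses the releases of year $t$ after seeing the entire history up to time $t$.

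It is often useful to describe the predator by passage times. Fix the prey trajectory, and let $\sigma_v$ be the time at which $v$ becomes occupied. Let $\ell_{uv}$ be the number of attempts along $(u,v)$ up to the first success. These lengths are independent geometric variables. A predator present at $u$ from time $x$ crosses to $v$ at time $\max(x,\sigma_v)+\ell_{uv}$.

Let $a_{u,t}(v)$ be the earliest arrival at $v$ along a path that starts from $u$ at time $t+1$. We set it to $\infty$ if $u\notin I_t$. Starting a year later delays each path by at most a year, so

$$a_{u,t+1}(v)\le a_{u,t}(v)+1. \tag{1}$$

Let $\pi_v$ be the time at which $v$ enters the predator state, capped at $T$. It is the minimum of $T$, the arrival time from $Q$, and $a_{u,t}(v)$ over all releases $(u,t)$. We have $C=\mathbb E\sum_{v\in I}\pi_v$.

In each outcome, the nodes reached by a given time are the union of those reached from the individual sources. So if $H(U)$ is an expected count of unreached node-years when the predator starts from $U$, then $H$ is nonincreasing and has diminishing returns:

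$$H(U')-H(U'\cup Z)\le H(U)-H(U\cup Z)\qquad\text{for }U\subseteq U'. \tag{2}$$

## Algorithms

Two propositions show what can be hoped for. Both are proved in the appendix. Their instances are deterministic, so monitoring is of no help on them.

**Proposition 1** *For every fixed quota $B$ and every $\epsilon>0$, it is NP-hard to approximate the minimum damage of an established invasion within $4-\epsilon$.*

**Proposition 2** *It is NP-hard to approximate the minimum damage within $n^{1/3}$ if the prey is still advancing and the quota is one. The same holds for an established invasion if releases are allowed only in year 0.*

### Stable Plans

Imagine offering a plan a bonus in one year: an extra set of releases, together with an extra round of dispersal. We call the plan stable if this bonus is never worth much more than one year's cost. The extra releases will account for the choices of a competing policy, and the extra dispersal for its luck.

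We allow randomized plans, whose sets $X_t$ are independent of each other and of both cascades. For such a plan, let $N_t=\mathbb E|I\setminus A_t|$, so that $C(X)=\sum_{t<T}N_t$.

For $U\subseteq I_t$, let $H_t(U)$ be the expected cost from time $t$ onward when $A_t=U$, conditional on the whole prey trajectory. Then $H_t$ satisfies (2), $H_T=0$, and for $t<T$,

$$H_t(U)=|I\setminus U|+\mathbb E\,H_{t+1}\big((\Gamma(U)\cup X_t)\cap I_t\big). \tag{3}$$

The expectation in (3) is over $X_t$ and a fresh round of dispersal $\Gamma$. With $\Gamma$ again fresh, the value of the bonus is

$$g_t(Y)=\mathbb E\Big[H_{t+1}(A_{t+1})-H_{t+1}\Big(A_{t+1}\cup\big((\Gamma(A_t)\cup Y)\cap I_t\big)\Big)\Big],$$

where the expectation is over everything, including the prey.

**Definition 1** *For $\lambda\ge1$ and $\eta\ge0$, a plan is $(\lambda,\eta)$-stable if $g_t(Y)\le\lambda N_t+\eta$ for all $t<T$ and all $Y\in\mathcal F$.*

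Theorem 2 shows that stable plans compete with policies, and Theorems 3 and 4 construct stable plans. Together they give our main result, which is proved at the end of the next subsection.

**Theorem 1** *Fix $k$ and $\epsilon>0$. For an established invasion on any directed network with recurring budgets, a randomized polynomial-time algorithm finds a feasible plan $X$ such that, with high probability, $D(X)\le\rho\,D(\Pi)$ for every feasible policy $\Pi$. Here*

*(a) $\rho=4+\epsilon$ for a quota;*

*(b) $\rho=4+\epsilon$ if all costs are at most a constant $\delta(k,\epsilon)>0$;*

*(c) $\rho=4e/(e-1)+\epsilon$ for arbitrary costs.*

*For an advancing prey, the same factors hold for $C$ against every feasible plan. They hold for $C$ against every feasible policy if the prey spreads deterministically.*

### Algorithms for Stable Plans

**Theorem 2** *Let $X$ be $(\lambda,\eta)$-stable and let $\Pi$ be a feasible policy. If the prey trajectory is deterministic or $\Pi$ is a plan, then $C(X)\le4\lambda\,C(\Pi)+T\eta$.*

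**Proof.** Run $X$ and $\Pi$ on the same prey trajectory, with independent dispersal. Write $A^*_s$, $Y_s$ and $\Gamma^*_s$ for the predator sets, releases and dispersal of $\Pi$, and let $N^*_s=\mathbb E|I\setminus A^*_s|$.

We run the policy on a slower clock. For $\theta\in[0,1)$, put

$$s(t)=\lfloor\theta+t/(2\lambda)\rfloor,\qquad U_t=A_t\cup A^*_{s(t)},\qquad \Psi_t=\mathbb E\,H_t(U_t).$$

The clock starts at $s(0)=0$ and advances by 0 or 1 each year. Hence $s(t)\le t$ and $U_t\subseteq I_t$. Also $\Psi_0=C(X)$ and $\Psi_T=0$. Fix $t<T$ and write $s=s(t)$.

*The clock does not advance.* Then $U_{t+1}\subseteq(\Gamma_t(U_t)\cup X_t)\cap I_t$. By (3) and monotonicity,

$$\Psi_t-\Psi_{t+1}\le\mathbb E|I\setminus U_t|\le N^*_s. \tag{4}$$

*The clock advances.* Define

$$W=(\Gamma^*_s(U_t)\cup X_t)\cap I_t,\qquad \tilde A=(\Gamma^*_s(A_t)\cup X_t)\cap I_t,\qquad Z=(\Gamma_t(A_t)\cup Y_s)\cap I_t .$$

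The round $\Gamma^*_s$ is independent of $U_t$ and the prey, so it may serve as the fresh round in (3). This gives $\Psi_t\le N^*_s+\mathbb E\,H_{t+1}(W)$.

Since $I_s\subseteq I_t$, we have $U_{t+1}\subseteq W\cup Z$. Also $\tilde A\subseteq W$. Monotonicity and (2) therefore give

$$H_{t+1}(W)-H_{t+1}(U_{t+1})\le H_{t+1}(\tilde A)-H_{t+1}(\tilde A\cup Z).$$

Under either hypothesis, $Y_s$ is independent of the prey trajectory. It is chosen before $\Gamma^*_s$ is drawn, and without seeing the run of $X$. So it is independent of the tuple formed by the trajectory, $A_t$, $X_t$, $\Gamma_t$ and $\Gamma^*_s$.

Given $Y_s$, the right side above is thus the variable that defines $g_t(Y_s)$, with the two rounds of dispersal exchanged. By stability,

$$\Psi_t-\Psi_{t+1}\le N^*_s+\lambda N_t+\eta. \tag{5}$$

Now sum (4) and (5) over $t$, and average over a uniform $\theta$. In each year the clock advances with probability $1/(2\lambda)$.

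Consider a node whose capped arrival time under $\Pi$ is $r\ge1$. It is counted in $N^*_{s(t)}$ only if $t<2\lambda(r-\theta)$. There are at most $2\lambda(r-\theta)+1$ such years, and this has mean $2\lambda r-\lambda+1\le2\lambda r$. A node with $r=0$ is never counted. Therefore

$$C(X)\le2\lambda\,C(\Pi)+\frac{\lambda\,C(X)+T\eta}{2\lambda},$$

which rearranges to the claim. ∎

Maximizing $g_t(Y)$ is a coverage problem, and approximating it loses a factor $1-1/e$. Our first algorithm avoids this loss by working with fractional plans.

Let $\mathcal P\subseteq[0,1]^V$ be an explicitly given polytope that contains $\mathbf 1_Y/\lambda$ for all $Y\in\mathcal F$. For $z=(z_0,\dots,z_{T-1})\in\mathcal P^T$, the **Poisson plan** of $z$ makes each release $(u,t)$ independently with probability $1-e^{-z_{u,t}}$. It may violate the budgets, which we repair later.

Let $F(z)$ be its cost $C$. For a fixed outcome of the prey and the lengths, each node-year not reached from $Q$ has a set $R$ of releases that would reach it. Hence

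$$F(z)=\mathbb E\sum_R e^{-z(R)}, \tag{6}$$

where the sum has at most $nT$ terms. Differentiating shows that $-\partial F/\partial z_{u,t}$ is the expected gain from adding the release $(u,t)$:

$$\Delta_{u,t}=\mathbb E\sum_{v\in I}\big(\pi_v-a_{u,t}(v)\big)_+ .$$

Algorithm 1 applies the method of Frank and Wolfe (1956) to $F$.

---
**Algorithm 1** FractionalPlan$(\mathcal P,\eta)$

1. Set $z\leftarrow0$.
2. Compute by simulation estimates $\hat\Delta_{u,t}$ with error at most $\eta/(8nT)$.
3. Let $z'\in\mathcal P^T$ maximize $\langle\hat\Delta,z'\rangle$.
4. If $\langle\hat\Delta,z'-z\rangle\le\eta/2$, **return** $z$.
5. Set $z\leftarrow z+\frac{\eta}{4(nT)^3}(z'-z)$ and go to step 2.

---

**Theorem 3** *Let $0<\eta\le1$. With high probability, Algorithm 1 stops in time polynomial in the input size and $1/\eta$, and the Poisson plan of its output is $(\lambda,\lambda\eta)$-stable.*

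**Proof.** By Hoeffding's inequality, step 2 needs polynomially many simulations. Since $\|z'-z\|_1\le nT$, the inner product in step 4 has error at most $\eta/8$. By (6), the second derivative of $F$ along $z'-z$ is at most $(nT)^3$. Each execution of step 5 therefore lowers $F\in[0,nT]$ by at least $\eta^2/(32(nT)^3)$. On termination,

$$\langle\Delta,z'-z\rangle\le\eta\qquad\text{for all }z'\in\mathcal P^T. \tag{7}$$

Fix $t$ and $Y\in\mathcal F$. Let $\pi_v^{<t}$ be the capped arrival time when the releases of year $t$ and later are omitted. Call a node $v\in I\setminus A_t$ *late* if $\pi_v<\pi_v^{<t}$, and *early* otherwise. Their expected numbers satisfy $N^{\rm late}+N^{\rm early}=N_t$. By (2),

$$g_t(Y)\le\sum_{u\in Y}\Delta_{u,t}+g_t(\emptyset). \tag{8}$$

We charge the first term to the late nodes and the second to the early nodes.

*The extra releases.* Apply (7) to $z'=(z_0,\dots,z_{t-1},\mathbf 1_Y/\lambda,z_t,\dots,z_{T-2})$. With $\Delta_{u,T}=0$, and using (1),

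$$\frac1\lambda\sum_{u\in Y}\Delta_{u,t}\le\eta+\sum_{r=t}^{T-1}\sum_u z_{u,r}(\Delta_{u,r}-\Delta_{u,r+1})\le\eta+\sum_v\sum_{r=t}^{T-1}\sum_u z_{u,r}\Pr[v\in I,\ a_{u,r}(v)<\pi_v].$$

The last event occurs exactly when two independent events both occur. The first is that $(u,r)$ is not released, which has probability $e^{-z_{u,r}}$. The second is that $v\in I$ and $a_{u,r}(v)$ is strictly smaller than $T$ and than the arrival from every other source present.

Since $xe^{-x}\le1-e^{-x}$, each summand is at most the probability that $(u,r)$ *is* released and the second event occurs. For a fixed $v$, these new events are disjoint, and each makes $v$ late. Thus

$$\sum_{u\in Y}\Delta_{u,t}\le\lambda(N^{\rm late}+\eta). \tag{9}$$

*The extra dispersal.* Condition on the prey, on $A_t$, and on all releases. By memorylessness, the remaining lengths of edges into $V\setminus A_t$ are fresh geometric variables.

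The extra round gives one more attempt in year $t$ to each edge from $A_t$ to $I_t\setminus A_t$. The length of such an edge then exceeds $m\ge1$ with probability $(1-q_{uv})^{m+1}$. We may therefore realize the extra round by replacing $\ell_{uv}$ with $\max(1,\ell_{uv}-1)$ on these edges.

It suffices to consider paths that meet $A_t$ at most in their first node. A path from $A_t$ uses at most one changed edge, and a path from a release outside $A_t$ uses none. So $\pi_v$ drops by at most one. It can drop only if $v\notin A_t$ and some path from $A_t$ already arrived at time $\pi_v$, in which case $v$ is early.

Hence $g_t(\emptyset)\le N^{\rm early}$. Together with (8) and (9), this gives $g_t(Y)\le\lambda N_t+\lambda\eta$. ∎

For expensive releases we insert whole years instead. Suppose that we can maximize a coverage function over $\mathcal F$ within a factor $\alpha$. For fixed $k$ and any fixed $\alpha<1-1/e$, this takes randomized polynomial time, and the same is true for any monotone submodular function (Kulik, Shachnai, and Tamir 2013).

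---
**Algorithm 2** InsertYears$(\alpha,\eta)$

1. Let $X$ be the empty plan.
2. Compute sample averages $\hat N_t$ and $\hat g_t$ with error at most $\eta$, for all $t$ and all arguments.
3. For each $t$, find $Y_t\in\mathcal F$ maximizing $\hat g_t$ within a factor $\alpha$.
4. If $\hat g_t(Y_t)\le\hat N_t+3\eta$ for all $t$, **return** $X$.
5. For some violating $t$, set $X\leftarrow(X_0,\dots,X_t,Y_t,X_{t+1},\dots,X_{T-2})$ and go to step 2.

---

**Theorem 4** *With high probability, Algorithm 2 stops after at most $nT/\eta$ insertions and returns a feasible $(1/\alpha,5\eta/\alpha)$-stable plan.*

**Proof.** Each $\hat g_t$ is a coverage function plus a nonnegative constant. By Hoeffding's inequality and a union bound over its $2^n$ arguments, polynomially many samples suffice. On termination, every $Y\in\mathcal F$ has $g_t(Y)\le(N_t+4\eta)/\alpha+\eta$, which gives stability.

An insertion has $g_t(Y_t)>N_t+\eta$. In particular $t\le T-2$, because $g_{T-1}=0$. The old and new plans agree up to time $t+1$. At time $t+2$, the predator set of the new plan contains

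$$U=A_{t+1}\cup\big((\Gamma_{t+1}(A_t)\cup Y_t)\cap I_t\big).$$

From then on, the new plan repeats the releases of the old plan one year later, with at least as much prey available and one year less to pay for. Its expected remaining cost is thus at most $H_{t+1}(U)$. So the cost changes by at most $N_{t+1}-g_t(Y_t)$, which is less than $-\eta$ because $N_{t+1}\le N_t$. The initial cost is at most $nT$. ∎

**Proof of Theorem 1.** We prove the statements about $C$. They include the established case, where the trajectory is deterministic and $C=D$. Every policy has $C\ge1$, so an inverse-polynomial $\eta$ makes the additive term of Theorem 2 negligible. Part (c) now follows from Theorems 2 and 4.

For (a) and (b), it suffices to round each $z_t$, independently, to a set $X_t\in\mathcal F$ such that

$$\Pr[X_t\cap R=\emptyset]\le e^{-z_t(R)}\qquad\text{for all }R\subseteq V. \tag{10}$$

By (6), the rounded plan then has expected cost at most $F(z)$, which Theorems 2 and 3 bound by $4\lambda C(\Pi)+\lambda T\eta$.

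To round, partition the permitted sites into groups. From each group $J$, draw $\lceil z_t(J)\rceil$ sites independently, with probabilities proportional to $z_t$. The draws from $J$ all miss $R$ with probability at most $e^{-z_t(R\cap J)}$, so (10) holds. It remains to choose $\mathcal P$ and the groups so that the result is feasible. In both cases $\mathcal P$ is supported on the permitted sites.

For (a), let $\mathcal P$ be given by $\sum_u y_u\le B$, take $\lambda=1$, and use a single group.

For (b), fix a small $\gamma>0$ such that $m=4k/\gamma$ is an integer. Let $\mathcal P$ be given by $\sum_u y_uc(u)\le1-\gamma$ in every resource, and take $\lambda=1/(1-\gamma)$. Sites of zero cost are always released. Give a site scale $j\ge0$ if $\|c(u)\|_\infty\in(\delta2^{-j-1},\delta2^{-j}]$, and round its costs up to multiples of $\delta2^{-j}/m$. Group the sites by scale and rounded cost vector.

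In each resource, rounding the costs adds at most $\frac2m\sum_uz_{u,t}\|c(u)\|_1\le\gamma/2$. The ceilings add at most one site per group, for a total of at most $2\delta(m+1)^k$. With $\delta=\gamma/(4(m+1)^k)$, all budgets hold. Taking $\gamma$ small brings $4\lambda$ as close to 4 as we wish.

Finally, repeat the rounding, estimate each cost by simulation, and keep the best plan. By Markov's inequality, with high probability this loses only a factor arbitrarily close to 1. ∎

### The Value of Monitoring

Theorem 1 relies on being able to postpone releases. We now allow arbitrary constraints and compare a policy with a replay of its own decisions.

A policy may skip a region because the predator reached it by a lucky jump, and a replay may then wait a long time for that jump to recur. The next lemma shows that the rarity of such luck pays for the wait.

Fix the prey trajectory and a policy with releases $Y_t$. Let $S_s=Q\cup\bigcup_{t<s}(Y_t\cap I_t)$ be its sources by time $s$. For a node $v$, let $r_v=\pi_v$ under this policy.

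If $r_v<T$, restart the predator at time $r_v$ from $S_{r_v}$ alone, with fresh dispersal and no further releases. Let $d_v$ be the number of years it then needs to reach $v$, capped at $T$. If $r_v=T$, set $d_v=0$.

**Lemma 1** *For every node $v$, $\mathbb E\,d_v\le\mathbb E\,r_v$.*

**Proof.** Let $h_s(U)$ be the expected number of years, capped at $T$, needed to reach $v$ from $U$ when starting at time $s$ with no releases. It satisfies (2). The prey only grows, so $h_{s+1}(U)\le h_s(U)$. Conditioning on one round gives $h_s(U)\le1+\mathbb E\,h_{s+1}(\Gamma(U)\cap I_s)$.

Along the run of the policy, put

$$\Phi_s=h_s(S_s)-h_s(A_s).$$

Then $\Phi_0=0$, and $\Phi_s\ge0$ because $S_s\subseteq A_s$.

Let $A'=\Gamma_s(A_s)\cap I_s$, which contains $S_s$. The sets $S_{s+1}$ and $A_{s+1}$ arise by adding the same set $Y_s\cap I_s$ to $S_s$ and to $A'$. By (2), the smaller set gains at least as much, so

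$$\Phi_{s+1}\le h_{s+1}(S_s)-h_{s+1}(A').$$

Given the history up to time $s$, the right side has expectation at most $h_s(S_s)-h_s(A_s)+1$. So $\Phi_s-s$ is a supermartingale, and optional stopping gives $\mathbb E\,\Phi_{r_v}\le\mathbb E\,r_v$.

If $r_v<T$, then $v\in A_{r_v}$ and $\Phi_{r_v}=h_{r_v}(S_{r_v})$, which is the conditional mean of $d_v$. Otherwise $\Phi_{r_v}\ge0=d_v$. ∎

**Theorem 5** *Consider an established invasion and any family of allowed plans. For every policy $\Pi$ whose releases always form an allowed plan, some allowed plan $X$ has $D(X)\le2D(\Pi)$. The factor 2 is best possible, already for quotas that vary by year.*

**Proof.** Run $\Pi$, record its releases as a plan $X$, and replay $X$ with fresh dispersal. At time $r_v$, the replay has predators on all of $S_{r_v}$. Its expected cost at $v$ is therefore at most $\mathbb E[r_v+d_v]\le2\,\mathbb E\,r_v$. Summing over $v$ gives $\mathbb E\,D(X)\le2D(\Pi)$, so some outcome $X$ works.

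For tightness, fix $\gamma\in(0,1)$ and let $L\to\infty$. Take a star whose center is in $Q$, with $L^2$ leaves, edge probabilities $L^{-2}$, and $T=L^3$. Allow releases only in year $L$, and allow $L^2-m$ of them, where $m=\lfloor(1-\gamma)L\rfloor$.

The number of leaves reached by time $L$ is binomial with mean $(1-o(1))L$. It is at least $m$ with probability $1-o(1)$. A policy that releases on the leaves still missing thus has damage at most $L^2(L+1)+o(1)\,mL^2=(1+o(1))L^3$.

A plan must omit at least $m$ leaves, each of which costs $(1-o(1))L^2$. Every other leaf costs at least $(1-o(1))L$. Its damage is at least $(2-\gamma-o(1))L^3$. ∎

### An Advancing Prey

When the prey advances at random, fixed plans cannot compete with policies. Take a quota of one and $m$ permitted sites, each infested with probability $1/m$ per year. Join each site, by predator edges of probability one, to the same $m^3$ prey nodes, and let $T=m$. A policy makes a successful release within $O(1)$ expected years. A plan needs $\Omega(\sqrt m)$ years, since its release in year $t$ succeeds with probability at most $t/m$.

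Watching the prey alone is enough. Call $v$ **secured in year $t$** if the predator would reach it by time $3(t+1)/2$, using only the releases $X_0,\dots,X_t$, if the prey stopped spreading at $I_t$. For all $t$ we define this using the same lengths $\ell$. A secured node then stays secured, and its true arrival time is at most $3(t+1)/2$.

---
**Algorithm 3** WatchThePrey$(\alpha)$, in each year $t$

1. Observe $I_t$.
2. Let $\varphi_t(Y)$ be the expected number of nodes outside $Q$ that are first secured in year $t$ if $X_t=Y$.
3. Release a set $X_t\in\mathcal F$ that maximizes a sample average of $\varphi_t$ within a factor $\alpha$.

---

**Theorem 6** *For fixed $k$, recurring budgets, and $\alpha$ close enough to $1-1/e$, Algorithm 3 runs in randomized polynomial time and has $C\le17\,C(\Pi)$. Here $\Pi$ is any feasible policy, even one that monitors the predator and knows the prey trajectory in advance.*

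**Proof.** Condition on the prey trajectory and on the coins of the algorithm. This fixes its releases. The function $\varphi_t$ is a coverage function plus a nonnegative constant, so it is subadditive. We first ignore sampling error.

Let $M_0=|I\setminus Q|$, and let $M_{t+1}$ be the expected number of nodes of $I\setminus Q$ not secured in year $t$. Then

$$\varphi_t(X_t)=M_t-M_{t+1},\qquad C\le\tfrac32\sum_{t<T}M_t.$$

Run $\Pi$ with independent dispersal. For $t<T$, put $s=\lfloor\alpha t/2\rfloor$ and

$$b_t=\sum_{v\in I\setminus Q}\Pr[r_v>s\ \text{ or }\ d_v>t/2].$$

If $r_v\le s$ and $d_v\le t/2$, the restart that defines $d_v$ begins inside $S_s$ and ends by time $t$. It therefore uses only nodes of $I_t$. So releasing $S_s\setminus Q$ in year $t$ would leave at most $b_t$ nodes unsecured, in expectation over both runs.

The set $S_s\setminus Q$ is a union of $s$ members of $\mathcal F$. For $s\ge1$, subadditivity bounds its value under $\varphi_t$ by $s\,\varphi_t(X_t)/\alpha$. Hence

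$$M_t\le b_t+\tfrac t2(M_t-M_{t+1}).$$

This also holds for $s=0$, where $b_t=M_0$. Summing over $t<T$ gives $\sum M_t\le\sum b_t+\frac12(\sum M_t-M_0)$. By Lemma 1,

$$\sum_{t<T}b_t\le\sum_{v\in I\setminus Q}\mathbb E\big[\lceil2r_v/\alpha\rceil+2d_v\big]\le(2/\alpha+2)\,C(\Pi)+M_0 .$$

Since $M_0\le C(\Pi)$, we obtain $C\le(6/\alpha+15/2)\,C(\Pi)$. We now average over the prey.

The factor is below 17 for $\alpha$ close to $1-1/e$. Uniform sampling errors of size $\eta$ add $O(T^2\eta)$, and a failed run costs at most $nT$. As $C(\Pi)\ge1$, polynomially many samples and repetitions make both contributions negligible. ∎

## Related Work

Bjorck et al. (2017) introduced the model and gave an $O(k\log m)$ approximation for the savings under $m$ budget constraints. They remarked that their hardness argument also applies to dynamic strategies, but did not compare plans with policies. Spencer (2012) studied biocontrol as a cut problem over time. Minimization objectives for cascades are often much harder than savings. For detection delay with a one-time sensor budget, Heavey et al. (2022) prove polynomial hardness and give an $O(\log n)$ approximation that exceeds the budget by $O(\log^2n)$.

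Feige, Lovász, and Tetali (2004) proved that 4 is the threshold for min-sum set cover, and Streeter and Golovin (2008) extended the upper bound to submodular coverage. Comparing with an optimum run at half speed comes from this line of work, and the proof of Theorem 6 adapts its greedy analysis. Insertion local search for such problems is due to Munagala et al. (2005); see also Hellerstein, Lidbetter, and Witter (2022). Bansal et al. (2021) obtain the factor 4 by independent rounding of a linear program. Our additions are the extra dispersal round in Definition 1 and the split into early and late nodes, which together handle a monitoring benchmark with no loss in the constant.

Replaying a random run of a policy, and comparing two independent runs, are tools from stochastic probing (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019). Those results concern maximization, as do the adaptivity gaps for influence spread of Peng and Chen (2019). For stochastic covering, the gap is unbounded even when items may be repeated (Goemans and Vondrák 2006). Grouping items by rounded cost is a standard device (Gupta, Nagarajan, and Ravi 2016).

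## Conclusions

For an established invasion under a recurring quota, the remaining prey can be approximated within $4+\epsilon$, and $4-\epsilon$ is NP-hard. A fixed plan attains this guarantee even against full monitoring. Our running times are polynomial but have not been optimized, and we have not evaluated the algorithms on field data. Two thresholds remain open. For arbitrary release costs, the threshold lies between 4 and 6.33. For the time to control a randomly advancing prey, against all policies, it lies between 4 and 17.

## Appendix

Both proofs use the following network. Given a set system with $m$ sets and $n_0$ elements, create one node per set and $M$ nodes per element. Join each set to all nodes of its elements by predator edges of probability one. Let $Q=\emptyset$, and permit releases everywhere.

**Proof of Proposition 1.** Min-sum set cover asks for an ordering of the sets that minimizes the sum, over the elements, of the position of the first set containing the element. It is NP-hard to approximate within any constant below 4 (Feige, Lovász, and Tetali 2004). Let $Z^*$ be its optimum.

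Let $u_t$ and $u^*_t$ be the numbers of elements left uncovered by the first $t$ sets of the greedy ordering and of the optimal ordering. Then $u_t\le u^*_{\lfloor t/2\rfloor}+\frac t2(u_t-u_{t+1})$. Summing over $t$ shows that the greedy ordering has value at most $4Z^*-n_0$. For any constant $K$, it is thus a $(4-1/K)$-approximation whenever $Z^*\le Kn_0$.

Now place prey on the whole network and set $T=m+2$. Releasing in the optimal order gives damage at most $M(Z^*/B+2n_0)+mT$.

Conversely, given a plan with damage $D$, order the sets by first release and append the unused ones. Let $Z$ be the value of this ordering. Each element has at least $M-BT$ nodes that receive no release, so $D\ge(M-BT)Z/B$.

For a large polynomial $M$, a $(4-\epsilon)$-approximate plan therefore gives $Z\le(4-\epsilon/2)(Z^*+2Bn_0)$. If $Z^*>Kn_0$ for a large constant $K=K(B,\epsilon)$, this is at most $(4-\epsilon/4)Z^*$. The better of the two orderings is always within a constant factor below 4. ∎

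**Proof of Proposition 2.** Given a set system and an integer $K\le m$, it is NP-hard to distinguish the existence of a cover by $K$ sets from the absence of a cover by $4K$ sets (Dinur and Steurer 2014).

For the first claim, take $L\ge4$ disjoint copies of the network, with $T=2KL+1$ and $M=(m+K)T$. The set nodes start in the prey state. Add a path of $KL$ nodes whose first node starts in the prey state. Prey edges of probability one run along this path and from its last node to all element nodes, which become infested at time $KL$. There are no other prey edges.

If a cover by $K$ sets exists, release it in every copy during the first $KL$ years. Each element node is then in the prey state for one year, so $D\le Ln_0M+L(m+K)T=L(n_0+1)M$.

Otherwise, only the first $2KL$ releases affect the damage, and at least half of the copies receive at most $4K$ of them. Each such copy has an uncovered element. Hence $D\ge(LM/2-T)KL\ge KL^2M/4$.

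The ratio between the two cases is at least $L/(4n_0+4)$, while $n=O(L^2m^2n_0)$. When $L$ is a large polynomial in $mn_0$, the ratio exceeds $n^{1/3}$.

For the second claim, take one fully infested copy with $M=mT$, and allow $K$ releases in year 0. If a cover by $K$ sets exists, the optimal damage is at most $2n_0M+mT\le3n_0M$. Otherwise it is at least $(M-K)T\ge MT/2$. The ratio is at least $T/(6n_0)$, while $n=O(mn_0T)$. When $T$ is a large polynomial in $mn_0$, the ratio again exceeds $n^{1/3}$. ∎
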